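# Tensor Matched Subspace Detection with Square-Root Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random samples of a tensor in $\mathbb R^{n_1\times1\times n_3}$ are needed to measure its energy outside a given tensor subspace of dimension $r$. The bound of Li, Liu and Sun requires order $rn_3\mu\ln(rn_3)$ entries, where $\mu$ is the coherence of the subspace. We show that $O(\sqrt{rn_3})$ entries suffice for every subspace, however coherent, when the accuracy, the coherence of the residual and the angle between signal and subspace are fixed. For both tubal-sampling and elementwise-sampling, we determine the joint dependence on $r$, $n_3$ and the two coherences up to a constant factor. We also show that, in high dimension, an angle $\theta$ costs a factor $\sin^{-3}\theta$, with upper and lower bounds that match up to a logarithm.

**Index Terms.** Tensor subspace detection, residual energy, missing data, coherence, minimax sample size.

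## I. INTRODUCTION

Deciding from a few entries whether a signal lies in a known subspace is a basic step in anomaly detection and in adaptive matrix and tensor completion. Balzano, Recht and Nowak [2] analyzed the least-squares residual of the observed entries, and Krishnamurthy and Singh [3] sharpened their bounds. Li, Liu and Sun [1] extended the method to t-product subspaces, and Jindal and Nokleby [4] extended it to Kronecker subspaces.

This statistic has two limitations:

- It vanishes whenever the sampled rows of the basis are linearly independent, so in general it needs more samples than the dimension.
- Its sample size grows linearly with the coherence of the subspace.

We remove both limitations with a different estimator, in the sampling models of [1]. Let $\nu$ be the coherence of the residual, and let $\mu,\mu_*$ be the subspace coherences of Section II. For fixed accuracy, confidence and angle, the orders of the sample sizes are as follows.

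| Sampling | Least-squares residual [1] | This paper (optimal) |
|---|---|---|
| Tubal | $\nu+r\mu_*\ln(2rn_3)$ | $\nu+\sqrt{r\nu\min\{\mu_*,n_3\nu\}}$ |
| Elementwise | $\nu+rn_3\mu\ln(2rn_3)$ | $\nu+\sqrt{rn_3\nu\min\{\mu,\nu\}}$ |

The tubal bound of [1] is printed with $\mu$, and Remark 1 explains why we quote it with $\mu_*$. Unlike the bounds of [1], ours depend on the angle, and we prove that this cannot be avoided. For very small angles the least-squares residual remains preferable. We treat noiseless observations and do not optimize constants.

The closest results below the dimension come from regression. Dicker [5] and Verzelen and Gassiat [6] estimate residual variance from a square-root number of samples under Gaussian design. Kong and Valiant [7] do so under fourth-moment conditions on the design and the response. We start from the same kind of statistic, an average over pairs of samples.

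Their conditions do not follow from incoherence: the span of the indicators of $r$ equal blocks has coherence $1$ and fourth-moment constant $r$. The pair statistic itself can also fail. Suppose the signal spans the subspace and consists of a flat part and a narrow spike of equal energy. On a sample that misses the spike, the statistic reports about a quarter of the energy as residual. Our main new step is to locate such unsampled spikes from the observed entries and cancel their effect.

We borrow the reduction of leverage by reweighting from Cohen et al. [8], and clipping and its associated loss from Huber [9]. Theorem 3 uses a program modeled on the Dantzig selector [10]. The lower bounds use the collision and masking ideas of distribution testing [11], together with standard moment matching.

Section II fixes notation, and Section III proves the estimation theorems. Section IV gives the tests and the lower bounds. Section V covers other transforms.

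## II. NOTATIONS AND PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants. The t-product $*$ is slice-by-slice matrix multiplication after a Fourier transform along the tubes.

**Definition 1** (Tensor-column subspace [12]). Let $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ have $\mathcal U^\dagger*\mathcal U$ invertible, and put $\mathcal S=\{\mathcal U*\mathcal C:\mathcal C\in\mathbb R^{r\times1\times n_3}\}$. This space has real dimension $D=rn_3$. Its orthogonal projection $P$ acts on the $k$th Fourier slice as a rank-$r$ projection $\hat P^{(k)}$. We put $P^\perp=I-P$.

**Definition 2** (Coherence). Let
$$\mu(\mathcal S)=\frac{n_1}{r}\max_j\frac1{n_3}\sum_k\hat P^{(k)}_{jj},\qquad \mu_*(\mathcal S)=\frac{n_1}{r}\max_{j,k}\hat P^{(k)}_{jj}.$$
The first is the coherence used in [1], and $\mu\le\mu_*\le n_3\mu$.

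**Tensors as functions.** We regard a tensor $\mathcal V$ as a function $V:\mathcal I\to\mathbb R^b$. Under tubal-sampling, $\mathcal I=[n_1]$ and $b=n_3$. Under elementwise-sampling, $\mathcal I=[n_1]\times[n_3]$ and $b=1$. The average over $\mathcal I$ is $\mathbb E_i$, while $\mathbb E$ denotes expectation over the sample. Set
$$\langle f,g\rangle=\mathbb E_i\,f(i)\cdot g(i),\quad \|f\|^2=\langle f,f\rangle,\quad\|f\|_1=\mathbb E_i|f(i)|,\quad\|f\|_\infty=\max_i|f(i)|.$$

**Kernels.** A linear operator $K$ has a $b\times b$ matrix kernel defined by $(Kf)(i)=\mathbb E_jK(i,j)f(j)$. If $\Pi$ is an orthogonal projection, expansion in an orthonormal basis gives
$$\|\Pi(i,i)\|_{\rm op}=\max_{x\in\operatorname{range}\Pi,\ \|x\|=1}|x(i)|^2,\qquad\mathbb E_i\operatorname{tr}\Pi(i,i)=\operatorname{rank}\Pi.\tag{1}$$
Put $\kappa=\max_i\|P(i,i)\|_{\rm op}$ and $\bar\kappa=\max_i\operatorname{tr}P(i,i)$. For a tube $j$, the matrix $P(j,j)$ has eigenvalues $n_1\hat P^{(k)}_{jj}$. For an entry $i$ of that tube, $P(i,i)$ is the sum of these numbers. Hence
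$$\kappa=r\mu_*\ \text{(tubal)},\qquad\kappa=rn_3\mu\ \text{(elementwise)},\qquad\bar\kappa=rn_3\mu\ \text{(both)}.\tag{2}$$

## III. PROBLEM STATEMENT AND MAIN THEOREMS

### A. Problem Statement

The subspace $\mathcal S$ is known. We observe $V$ at $m$ indices drawn uniformly from $\mathcal I$ with replacement. Let $Y=P^\perp V$ be the residual, and let $\mathcal Y$ be its tensor form. Fix $\epsilon,\delta\in(0,1)$ and $\nu,\rho\ge1$.

**Definition 3.** An estimator $Z$ is *accurate* if, for every $V$ with $\|Y\|_\infty^2\le\nu\|Y\|^2$, with probability at least $1-\delta$,
$$\big|Z-\|\mathcal Y\|_F^2\big|\le\epsilon\max\big\{\|\mathcal Y\|_F^2,\ \|\mathcal V\|_F^2/\rho\big\}.\tag{3}$$

If the angle $\theta$ between $\mathcal V$ and $\mathcal S$ satisfies $\sin^2\theta\ge1/\rho$, then (3) reads
$$(1-\epsilon)\|\mathcal Y\|_F^2\le Z\le(1+\epsilon)\|\mathcal Y\|_F^2 .$$
The ratio bounded by $\nu$ is the one that enters the parameter $\alpha$ of [1]. Nothing is assumed about the shape of $PV$, and the estimator does not know $\|\mathcal V\|_F$.

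By homogeneity, we prove (3) in the normalized norms and multiply the output by the number of indices. With $\Lambda=\max\{\|Y\|^2,\|V\|^2/\rho\}$, the target error is $\epsilon\Lambda$, and
$$\|V\|^2\le\rho\Lambda,\qquad\|V\|\|Y\|_\infty\le\sqrt{\nu\rho}\,\Lambda.\tag{4}$$
Success probability $3/4$ is enough, since the median of $O(\ln(2/\delta))$ independent runs then succeeds with probability $1-\delta$. Below, *batches* are disjoint segments of the sample. No index is chosen adaptively.

### B. Main Theorem under Tubal-sampling

**Theorem 1.** *For every $\mathcal S$, there is an accurate estimator from $m$ tubes whenever*
$$m\ge C\rho^5\epsilon^{-6}\Big(\nu+\sqrt{r\nu\min\{\mu_*(\mathcal S),\,n_3\nu\}}\Big)\ln\frac2\delta .$$

*Proof:* The argument rests on three lemmas, proved in the Appendix. The first chooses a clipping level from the data.

**Lemma 1.** *Let $0<p<1$, and let $\tau^2$ be the sum of $|V(i)|^2$ over a batch of size $\lceil40/p\rceil$. Put $f=V\min\{1,\tau/|V|\}$, with $f=0$ where $V=0$. With probability at least $9/10$,*
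$$\tau\le29\|V\|/\sqrt p,\qquad\|f\|^2\le p\tau^2,\qquad\|V-f\|_1\le\sqrt p\,\|V\|.\tag{5}$$

**Lemma 2.** *Let $0\preceq K\preceq I$, $\ell(i)=\|K(i,i)\|_{\rm op}$, $\|f\|_\infty\le\tau$ and $h=Kf$. For a batch $j_1,\dots,j_n$, put*
$$\hat h(i)=\frac1n\sum_{s=1}^nK(i,j_s)f(j_s),\qquad i\in\mathcal I.\tag{6}$$

*(a) For all $i$ and $v\in\mathbb R^b$, $\ \mathbb E\,(v\cdot(\hat h-h)(i))^2\le\tau^2\,v^TK(i,i)v/n$.*

*(b) $\mathbb E\|\hat h\|^2\le\|f\|^2+n^{-1}\mathbb E_i\,\ell|f|^2$.*

*(c) If $u$ is supported on $\{\ell\le L\}$ and $\widehat{\mathbb E}$ averages over another batch of size $n'$, then*
$$\mathbb E\big(\widehat{\mathbb E}[u\cdot(\hat h-h)]\big)^2\le\tau^2\|u\|^2\Big(\frac1n+\frac L{nn'}\Big).$$

**Lemma 3.** *For $\omega:\mathcal I\to[0,\infty)$, let $W=1/(1+\omega)$, and let $\Pi$ be the orthogonal projection onto $W^{1/2}\mathcal S$. Put*
$$K=W^{1/2}\Pi W^{1/2},\qquad g=Wf-Kf,\qquad\Phi(\omega)=\min_{x\in\mathcal S}\mathbb E_iW|f-x|^2.$$

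*(a) $0\preceq K\preceq I$, $\ \ell\le(1+\max\omega)\kappa$, and $\mathbb E_i\ell\le D$.*

*(b) $\big|\langle V,g\rangle-\|Y\|^2\big|\le\|Y\|_\infty\big(\|V-f\|_1+\|f\|\sqrt{\mathbb E_i\omega}\big)$.*

*(c) For every $A\subset\mathcal I$, $\ \Phi(\omega)-\Phi(\omega+1_A)\ge\frac12\|g1_A\|^2$.*

**The estimator.** Set
$$p=\frac{\epsilon^2}{3600\nu\rho},\quad T=\Big\lceil\Big(\frac{2400\rho}{\epsilon}\Big)^2\Big\rceil,\quad L=T\min\Big\{\kappa,\frac Dp\Big\},\quad n=\Big\lceil\frac{2T}p+\sqrt{\frac{2TL}p}\Big\rceil,$$
so that $1/n+L/n^2\le p/T$. Compute $\tau$ as in Lemma 1, and condition on a first batch for which (5) holds. If $\tau=0$, return $0$. In that case $f=0$ and
$$\|Y\|^2=\langle V,Y\rangle\le\sqrt p\,\|V\|\|Y\|_\infty\le\epsilon\Lambda.$$

Otherwise put $\lambda^2=T\tau^2(1+L/n)$ and $\omega_1=0$. For $t=1,\dots,T$:

1. Form $W_t,K_t,\ell_t$ from $\omega_t$ as in Lemma 3.
2. Compute $\hat h_t$ by (6), using $K_t$ and a new batch of size $n$.
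3. Put $A_t=\{\ell_t>L\}\cup\{|\hat h_t|>\lambda\}$ and $\omega_{t+1}=\omega_t+1_{A_t}$.

The function $\hat h_t$ is known at every index, so $A_t$ can contain indices that were never sampled. Let $\widehat{\mathbb E}$ average over a final batch of size $Tn$, and return
$$Z=\frac1T\sum_{t=1}^TZ_t,\qquad Z_t=\widehat{\mathbb E}\big[1_{\{\ell_t\le L\}}\,V\cdot(W_tf-\hat h_t)\big].$$
For the analysis, write $h_t=K_tf$ and $g_t=W_tf-h_t$.

**The bias.** Since $1+\omega_t\le T$, Lemma 3(a) shows that $\{\ell_t>L\}$ is empty if $L=T\kappa$. Otherwise, by Markov's inequality, it contains a fraction at most $D/L=p/T$ of the indices. Lemma 3(a) and (5) also give
$$\mathbb E_i\,\ell_t|f|^2\le\min\{T\kappa p\tau^2,D\tau^2\}\le p\tau^2L.$$
By Lemma 2(b), $\mathbb E\|\hat h_t\|^2\le p\lambda^2/T$. The expected fraction of indices in $A_t$ is therefore at most $2p/T$, and $\mathbb E\,\mathbb E_i\omega_t\le2p$. Since $\|f\|\le\|V\|$, Lemma 3(b) yields
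$$\mathbb E\big|\langle V,g_t\rangle-\|Y\|^2\big|\le3\sqrt p\,\|V\|\|Y\|_\infty.\tag{7}$$

**The spikes.** Let $B_t=\{\ell_t>L\}\cup\{|h_t|>2\lambda\}$. Both $B_t$ and $g_t$ are determined before round $t$. Given the earlier rounds, each $i\in B_t$ belongs to $A_t$ with probability at least $1/2$. This is certain if $\ell_t(i)>L$. Otherwise, Lemma 2(a) with $v=h_t(i)/|h_t(i)|$ and Chebyshev's inequality give
$$\mathbb P\big(|\hat h_t(i)|\le\lambda\big)\le\frac{\tau^2L}{n\lambda^2}\le\frac12.$$
The inequalities of Lemma 3(c) telescope, so
$$\sum_t\mathbb E\|g_t1_{B_t}\|^2\le2\sum_t\mathbb E\|g_t1_{A_t}\|^2\le4\Phi(0)\le4\|V\|^2.\tag{8}$$

**The sampling error.** Decompose
$$\begin{aligned}Z_t-\langle V,g_t\rangle={}&(\widehat{\mathbb E}-\mathbb E_i)[1_{B_t^c}V\cdot g_t]-\widehat{\mathbb E}\big[1_{\{\ell_t\le L\}}V\cdot(\hat h_t-h_t)\big]\\&+\widehat{\mathbb E}\big[1_{B_t\cap\{\ell_t\le L\}}V\cdot g_t\big]-\mathbb E_i[1_{B_t}V\cdot g_t].\end{aligned}$$
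We bound the expected absolute value of each term. Outside $B_t$ we have $|g_t|\le\tau+2\lambda\le3\lambda$, so the first contributes at most
$$3\lambda\|V\|/\sqrt{Tn}\le3\tau\|V\|\sqrt{p/T}.$$
By Lemma 2(c), the second contributes at most $\tau\|V\|\sqrt{p/T}$. By Cauchy–Schwarz, each of the last two contributes at most $\|V\|\,\mathbb E\|g_t1_{B_t}\|$. By (8), the average of this quantity over $t$ is at most $2\|V\|^2/\sqrt T$.

Combining these bounds with (4), (5) and (7),
$$\mathbb E\big|Z-\|Y\|^2\big|\le3\sqrt p\,\|V\|\|Y\|_\infty+\frac{120\|V\|^2}{\sqrt T}\le\frac{\epsilon\Lambda}{10}.$$
By Markov's inequality and Lemma 1, the run succeeds with probability at least $0.81$. Its sample size is
$$\Big\lceil\frac{40}p\Big\rceil+2Tn\le CT^2\Big(\frac1p+\sqrt{\frac{\min\{\kappa,D/p\}}p}\Big)\le C\rho^5\epsilon^{-6}\big(\nu+\sqrt{\nu\min\{\kappa,\nu D\}}\big).\tag{9}$$
Substituting $\kappa=r\mu_*$ and $D=rn_3$ completes the proof. ∎

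### C. Main Theorem under Elementwise-sampling

**Theorem 2.** *For every $\mathcal S$, there is an accurate estimator from $m$ entries whenever*
$$m\ge C\rho^5\epsilon^{-6}\Big(\nu+\sqrt{rn_3\nu\min\{\mu(\mathcal S),\nu\}}\Big)\ln\frac2\delta .$$
*In particular, for fixed $\rho,\epsilon,\delta$, $O(\nu\sqrt{rn_3})$ entries suffice whatever the coherence of $\mathcal S$.*

*Proof:* Lemmas 1–3 and the derivation of (9) hold for any $\mathcal I$ and $b$. Substitute $\kappa=rn_3\mu$ from (2). ∎

### D. Dependence on the Angle

A second estimator lowers the power of $\rho$ to $3/2$ in the leading term, at the cost of a logarithm.

**Theorem 3.** *Let $Q=\nu\rho^3\epsilon^{-4}$, and let $k$ be the least odd integer exceeding $8\ln(20n_1n_3)$. Under either sampling model, there is an accurate estimator whenever*
$$m\ge C\Big(Q+k+\sqrt{rn_3\mu(\mathcal S)\,Qk}\Big)\ln\frac2\delta .$$

*Proof:* Take $p,\tau,f$ as in Theorem 1. As there, we may assume (5) and $\tau>0$. Put $h=Pf$ and $\lambda=\tau+2\tau\sqrt{\bar\kappa/n}$, with $n$ chosen below.

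Compute (6) with $K=P$ on $k$ batches of size $n$, and let $\tilde h$ be the coordinatewise median. By Lemma 2(a), in one batch the error in coordinate $l$ of $h(i)$ exceeds $2\tau\sqrt{P(i,i)_{ll}/n}$ with probability at most $1/4$. For the median this probability is at most $e^{-k/8}$, by Hoeffding's inequality. There are $n_1n_3$ coordinates, so with probability at least $19/20$,
$$\|\tilde h-h\|_\infty\le\lambda-\tau.\tag{10}$$
Condition on batches for which (10) holds. Let $w$ minimize $\|w\|_1$ subject to
$$\|\tilde h+P^\perp w\|_\infty\le2\lambda,\tag{11}$$
with $w=0$ if this convex program is infeasible.

To find a feasible point, let $w_*$ minimize $\frac12\|P^\perp(f-w)\|^2+\tau\|w\|_1$. Comparison with $w=0$ gives
$$\|w_*\|_1\le\|f\|^2/(2\tau)\le\sqrt p\,\|V\|/2.$$
The optimality condition gives $\|f-h-P^\perp w_*\|_\infty\le\tau$, hence $\|h+P^\perp w_*\|_\infty\le2\tau$. By (10), $w_*$ satisfies (11). Therefore $\|w\|_1\le\sqrt p\,\|V\|/2$.

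Put $g=P^\perp(f-w)=f-h-P^\perp w$. By (10) and (11), $\|g\|_\infty\le3\lambda$. Moreover,
$$\big|\langle V,g\rangle-\|Y\|^2\big|=|\langle Y,f-w-V\rangle|\le\tfrac32\sqrt p\,\|V\|\|Y\|_\infty\le\epsilon\Lambda/2.$$

Take two more batches of size $n'=kn$. Compute $\hat h$ by (6) from the first, let $\widehat{\mathbb E}$ average over the second, and return
$$Z=\widehat{\mathbb E}\big[V\cdot(f-\hat h-P^\perp w)\big].$$
Lemma 2(c) with $L=\bar\kappa$, together with (4) and (5), gives
$$\mathbb E|Z-\langle V,g\rangle|\le\frac{3\lambda\|V\|}{\sqrt{n'}}+\tau\|V\|\sqrt{\frac1{n'}+\frac{\bar\kappa}{n'^2}}\le C\epsilon\Lambda\sqrt{\frac Q{n'}+\frac{Qk\bar\kappa}{n'^2}}.$$
Choose the least $n$ for which the right side is at most $\epsilon\Lambda/20$. Then $n'\le C(Q+k+\sqrt{Qk\bar\kappa})$, and the run uses $\lceil40/p\rceil+3n'$ samples. It succeeds with probability at least $0.9\cdot0.95\cdot0.9>3/4$. ∎

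## IV. HYPOTHESIS TESTING

### A. The Test

Suppose an upper bound on the signal energy is known, and normalize it to $\|V\|\le1$. Consider
$$\mathcal H_0:\ V\in\mathcal S,\qquad\mathcal H_1:\ \|Y\|^2\ge1/\rho,\quad\|Y\|_\infty^2\le\nu\|Y\|^2.\tag{12}$$
Take $\epsilon=1/2$, and reject $\mathcal H_0$ when the normalized estimate $Z$ exceeds $1/(3\rho)$. On the event (3), $Z\le1/(4\rho)$ under $\mathcal H_0$ and $Z\ge1/(2\rho)$ under $\mathcal H_1$. The sample sizes of Theorems 1–3 therefore give false-alarm and miss probabilities at most $\delta$.

Call a test of (12) *reliable* if both error probabilities are at most $1/3$. A lower bound for reliable tests is then also a lower bound for accurate estimators with $\epsilon\le1/2$ and $\delta\le1/3$.

### B. Optimality at a Fixed Angle

Let $n_3$ be a power of two and $J=\lceil n_3/2\rceil$. Group frequency $k$ with $-k$, and, if $n_3>1$, frequency $0$ with $n_3/2$. This splits $\mathbb R^{n_3}$ into orthogonal shift-invariant spaces $F_1,\dots,F_J$ of dimension $n_3/J$. Fix unit vectors $\phi_k\in F_k$.

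For any $r$-dimensional spaces $E_1,\dots,E_J\subset\mathbb R^{n_1}$, the space $\bigoplus_kE_k\otimes F_k$ is a tensor-column subspace. Indeed, take a real orthonormal basis of $E_k$ as the Fourier slice of $\mathcal U$ at each frequency of $F_k$.

**Theorem 4.** *Let $r,n_3,\mu_0,\nu$ be powers of two, and let $n_1$ be a sufficiently large power of two. For each sampling model there is a subspace with $\mu(\mathcal S)\le\mu_*(\mathcal S)\le\mu_0$ on which every reliable test, even for $\rho=1$, needs*
$$m\ge c\big(\nu+\sqrt{r\nu\min\{\mu_0,n_3\nu\}}\big)\quad\text{tubes},$$
*respectively*
$$m\ge c\big(\nu+\sqrt{rn_3\nu\min\{\mu_0,\nu\}}\big)\quad\text{entries}.$$

*Proof:* We divide $\mathcal I$ into $G$ equal cells and call $M=\lceil G/\nu\rceil$ of them active.

- *Tubes.* Let $G=r\min\{\mu_0,J\nu\}$, so that $M\le rJ$. Let each $E_k$ be spanned by the indicators of $r$ cells, chosen so that every active cell is used. On an active cell we use only multiples of one $\phi_k$ whose space $E_k$ contains the indicator of that cell. Here $\mu_*=G/r\le\mu_0$.
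- *Entries.* Divide $[n_1]$ into $r\min\{\mu_0,\nu\}$ equal groups. Let $E$ be spanned by the indicators of $r$ groups, and put $\mathcal S=E\otimes\mathbb R^{n_3}$. A cell is one group in one frontal slice, so $G=rn_3\min\{\mu_0,\nu\}$ and $M\le rn_3$. Choose active cells whose indicators lie in $\mathcal S$. Here $\mu_*=\min\{\mu_0,\nu\}$.

In both cases a constant signal on an active cell lies in $\mathcal S$, and a zero-sum signal on it lies in $\mathcal S^\perp$.

Suppose $\nu\le G$. Under $\mathcal H_0$, give each active cell an independent random value $\pm\sqrt\nu$, and put zero elsewhere. Under $\mathcal H_1$, do the same and then reverse the sign on a fixed half of each cell. Both signals have norm $1$ and satisfy their hypotheses.

Given the sampled indices, the observations have the same law unless some active cell is sampled twice. That event has probability at most $m^2M/G^2=m^2/(G\nu)$. Reliability requires total variation distance at least $1/3$, so $m\ge\sqrt{G\nu/3}$.

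If $\nu>G$, compare $V=0$ with a zero-sum signal of values $\pm\sqrt\nu$ on a fraction $1/\nu$ of the indices, inside one active cell. This forces $m\ge\nu/3$. In both cases $m\ge c(\nu+\sqrt{G\nu})$. ∎

**Remark 1.** Take $r=\nu=1$ and $\mu_0=J$ in the tubal construction. Then $\mu(\mathcal S)=1$, so Theorem 1 of [1] would give a positive residual from $O(\ln n_3)$ tubes. Yet $o(\sqrt{n_3})$ tubes agree with a member of $\mathcal S$ with probability tending to one. That theorem therefore needs a stronger coherence, such as $\mu_*$, which is what its matrix Bernstein step uses. A later version of [1] inserts a factor $n_3$ into the bound.

### C. Optimality in the Angle

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $r,n_3,\mu_0,s,a$ be powers of two with*
$$a\ge2,\qquad s\ge\mu_0,\qquad r\ge a^5,\qquad rn_3\mu_0\ge C_0sa^{29}.$$
*Put $\rho=C_0a$ and $\nu=C_0s\ln(rn_3)$. For each sampling model there are $n_1$ and a subspace with $\mu(\mathcal S)=\mu_0$ on which every reliable test needs*
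$$m\ge c\sqrt{\frac{rn_3\mu_0\,\nu\rho^3}{\ln(rn_3)}}.$$

In this range, Theorem 3 is optimal within a factor $O(\ln(n_1n_3))$ for fixed $\epsilon,\delta$. The cost $\rho^{3/2}$ exceeds the cost $\rho$ obtained under fourth-moment conditions [7]. We do not determine the optimal dependence on $\rho$ outside this range.

*Proof:* We use the following building block, constructed in the Appendix. Write $\mathrm H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$ for the squared Hellinger distance.

**Lemma 4.** *Let $a\ge2$ be a power of two and $d=a^5$. There are a $d$-dimensional space $E_0\subset\mathbb R^{2d}$, whose projection matrix has diagonal $1/2$, and two mixtures $\pi_0,\pi_1$ of centered Gaussian laws with the following properties.*

*(a) Under both laws, each coordinate has second moment at most $9/4$ and fourth moment at most $3(1+a)^2$.*

*(b) The law $\pi_0$ is supported on $E_0$. In components of $\pi_1$ of total weight at least $1/6$, every coordinate of the residual has variance in $[1/(128a),1/(32a)]$. The other components are supported on $E_0$.*

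*(c) Each coordinate has the same law under $\pi_0$ and $\pi_1$. For each pair of coordinates, $\mathrm H^2\le C/(da^3)$.*

Let $E\subset\mathbb R^{2r\mu_0}$ be the direct sum of $r/d$ copies of $E_0$, padded with zero coordinates. Under elementwise-sampling, take $n_1=2r\mu_0$ and $\mathcal S=E\otimes\mathbb R^{n_3}$. Under tubal-sampling, take $J$ groups of $2r\mu_0$ rows, let $E_k$ be a copy of $E$ on group $k$, and use only multiples of $\phi_k$ on that group.

In both cases $\mu(\mathcal S)=\mu_0$, and we are sampling scalar entries of a vector of length $N\in[rn_3\mu_0,2rn_3\mu_0]$. The vector has $N/(2d\mu_0)$ disjoint blocks that carry a copy of $E_0$.

For $e\in\{0,1\}$, fill $M=N/(2ds)$ fixed blocks independently from $\pi_e$, and put zero elsewhere. Since $M\ge C_0a^{24}/2$, Chebyshev's inequality and Lemma 4(a) give $\|V\|^2\le3/s$ with probability at least $0.99$.

When $e=1$, the mean squared residual of a block has expectation at least $c/a$ and second moment at most $C/a^2$. Chebyshev's inequality and a Gaussian union bound over the $N/s\le2rn_3$ filled coordinates give, with probability at least $0.98$,
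$$\|Y\|^2\ge\frac c{sa},\qquad\|Y\|_\infty^2\le\frac{C\ln(rn_3)}a.$$
After multiplication by $\sqrt{s/3}$, the signal therefore satisfies $\mathcal H_e$ with probability at least $0.95$, provided $C_0$ is large. A reliable test requires total variation distance at least $1/3-1/10$ between the two laws of the observations.

Suppose $m\le c_1\sqrt{Nsa^3}$. The probability that some filled block is sampled at least three times is at most
$$Mm^3(2d/N)^3\le4c_1^3\sqrt{sa^{29}/N}\le4c_1^3.$$
The expected number of filled blocks sampled twice is at most $Mm^2(2d/N)^2\le2c_1^2da^3$.

Given the indices, the blocks are independent. The distance $\mathrm H^2$ is subadditive over products, and total variation is at most $\mathrm H$. By Lemma 4(c) and Jensen's inequality, the total variation distance is at most $4c_1^3+Cc_1$. For small $c_1$ this rules out a reliable test. Substituting the definitions of $\rho$ and $\nu$ gives the bound. ∎

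## V. TENSOR SUBSPACE DETECTION IN ARBITRARY SPACES

Let $\mathcal S_L\subset\mathbb R^{n_1\times1\times n_3}$ be spanned by $r$ columns under the product defined by an invertible transform $L$ [13]. Let $P$ be the Frobenius-orthogonal projection onto $\mathcal S_L$, and define $Y$ and $\kappa$ from $P$. When $L$ is a multiple of a unitary transform, $P$ is the projection $\mathcal P_L$ of [1].

**Theorem 6.** *Under either sampling model, there is an accurate estimator for $\mathcal S_L$ whenever*
$$m\ge C\rho^5\epsilon^{-6}\Big(\nu+\sqrt{\nu\min\{\kappa,\nu rn_3\}}\Big)\ln\frac2\delta .$$

*Proof:* The derivation of (9) uses only that the subspace is linear, and $\dim\mathcal S_L\le rn_3$. ∎

## APPENDIX: PROOF OF LEMMAS

**Proof of Lemma 1:** Let $n_0=\lceil40/p\rceil\le41/p$. Since $\mathbb E\tau^2=n_0\|V\|^2$, we have $\tau^2\le820\|V\|^2/p$ with probability at least $19/20$.

Put $\psi=\mathbb E_i\min\{1,|V(i)|^2/\tau^2\}$, with $0/0=0$. Let $i_0$ be uniform and independent of the batch $i_1,\dots,i_{n_0}$. By exchangeability,
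$$\mathbb E\psi\le2\,\mathbb E\frac{|V(i_0)|^2}{\sum_{l=0}^{n_0}|V(i_l)|^2}\le\frac2{n_0+1}\le\frac p{20}.$$
Thus $\psi\le p$ with probability at least $19/20$. On this event $\|f\|^2=\tau^2\psi\le p\tau^2$, and
$$\|V-f\|_1\le\mathbb E_i|V|1_{\{|V|>\tau\}}\le\|V\|\sqrt\psi\le\sqrt p\,\|V\|.\qquad∎$$

**Proof of Lemma 2:** We have $\mathbb E\hat h=h$ and $K(j,i)=K(i,j)^T$. Since $K^2\preceq K$,
$$\mathbb E_j|K(j,i)v|^2=v^TK^2(i,i)v\le v^TK(i,i)v.\tag{13}$$
For (a), one summand has second moment $\mathbb E_j(K(j,i)v\cdot f(j))^2\le\tau^2v^TK(i,i)v$. For (b), use $\|h\|\le\|f\|$ and the bound $\mathbb E_i|K(i,j)f(j)|^2\le\ell(j)|f(j)|^2$, which follows from (13).

For (c), the second moment conditional on $\hat h$ is at most
$$\langle u,\hat h-h\rangle^2+\frac1{n'}\mathbb E_i\big(u\cdot(\hat h-h)\big)^2.$$
The variable $\langle u,\hat h\rangle=n^{-1}\sum_s(Ku)(j_s)\cdot f(j_s)$ has variance at most $\tau^2\|u\|^2/n$. Part (a) bounds the expectation of the second term by $\tau^2L\|u\|^2/(nn')$. ∎

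**Proof of Lemma 3:** We have $0\preceq K\preceq W\preceq I$ and $\ell(i)\le\|\Pi(i,i)\|_{\rm op}$. For $x\in\mathcal S$,
$$W(i)|x(i)|^2\le\kappa\|x\|^2\le\kappa(1+\max\omega)\|W^{1/2}x\|^2.$$
Now (a) follows from (1).

Let $x$ attain the minimum in $\Phi(\omega)$. Then $g=W(f-x)$, $g\perp\mathcal S$, and $\mathbb E_i(1+\omega)|g|^2=\Phi(\omega)\le\|f\|^2$. Since $g=f-x-\omega g$,
$$\langle V,g\rangle=\langle Y,g\rangle=\|Y\|^2-\langle Y,V-f\rangle-\langle Y,\omega g\rangle.$$
Cauchy–Schwarz gives $\|\omega g\|_1\le\sqrt{\mathbb E_i\omega}\,\|f\|$, which proves (b).

For (c), use the same $x$ as a competitor in $\Phi(\omega+1_A)$:
$$\Phi(\omega)-\Phi(\omega+1_A)\ge\mathbb E_i1_A\Big(\frac1{1+\omega}-\frac1{2+\omega}\Big)(1+\omega)^2|g|^2\ge\frac12\|g1_A\|^2.\qquad∎$$

**Proof of Lemma 4:** We use two classical facts.

- *Mehler's formula.* Relative to two independent standard normals $z_1,z_2$, a standard normal pair with correlation $\varrho\in(-1,1)$ has density $1+\varrho z_1z_2+\xi$, where $\|\xi\|_{L^2}^2=\varrho^4/(1-\varrho^2)$.
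- *Hoeffding's comparison* [14, Theorem 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

*Construction.* Let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, and put
$$R=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}.$$
Then $R^2=I$. Let $E_0$ be the range of the projection $(I+R)/2$. Set $u=1/(4a)$, $\gamma=u/2$ and $(q_0,q_1,q_2,q_3)=(0,u,2u,1)$.

Given one of these values $q$, mark a uniformly random set of $qd$ coordinates in each half, independently. Let $\Delta$ be the diagonal 0–1 matrix of marks. The law $\mathcal N_{q,\beta}$ draws $\Delta$ and then a centered Gaussian vector with covariance
$$\Sigma=a(I+\beta R)\Delta(I+\beta R)+(1-a\beta^2q)I+(1-a\beta q)R.$$
We use only $\beta=1$ and $(q,\beta)=(u,1-\gamma)$. For $q\le2u$ we have $\Sigma\succeq0$, because $1-a\beta^2q\ge1-a\beta q\ge0$. For $q=\beta=1$ we have $\Sigma=(1+a)(I+R)\succeq0$.

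Expanding gives $\Sigma_{ii}=1+a\Delta_{ii}$ and, for $i\ne j$,
$$\Sigma_{ij}=\begin{cases}R_{ij}\big(1+a\beta(\Delta_{ii}+\Delta_{jj}-q)\big),&i,j\text{ in opposite halves},\\ a\beta^2(R\Delta R)_{ij},&i,j\text{ in the same half}.\end{cases}\tag{14}$$

Let $c_l=\prod_{l'\ne l}(q_l-q_{l'})^{-1}$. By Lagrange interpolation, $\sum_lc_lF(q_l)$ is the coefficient of $q^3$ in any polynomial $F$ of degree at most three. Put
$$w_0=w_1=w_2=w=\frac{1-1/a}3,\qquad w_3=\frac1a,\qquad\zeta=w\gamma u(1-u)^2,$$
and define
$$\pi_0=\sum_{l=0}^3(w_l-\zeta c_l)\,\mathcal N_{q_l,1},\qquad\pi_1=w\,\mathcal N_{u,1-\gamma}+\sum_{l\ne1}w_l\,\mathcal N_{q_l,1}.$$
We have $\zeta\le wu^2/2$, $|c_l|\le2/u^2$ for $l\le2$, $0<c_3\le2$, and $\sum_lc_l=0$. Hence both are probability laws.

*Parts (a) and (b).* The law of any one or two marks is a polynomial of degree at most two in $q$. It is therefore the same under $\pi_0$ and $\pi_1$, and so is the law of each coordinate. A coordinate is marked with probability $3wu+1/a\le5/(4a)$, which gives (a).

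With $P_0^\perp=(I-R)/2$, the residual has covariance
$$a(1-\beta)^2P_0^\perp\Delta P_0^\perp+aq\beta(1-\beta)P_0^\perp.$$
This vanishes for $\beta=1$. For $(q,\beta)=(u,1-\gamma)$, its diagonal entries lie between $\beta/(64a)$ and $3/(128a)$. Since $w\ge1/6$, (b) follows.

*Mean correlations.* Fix $i\ne j$ and reveal their marks $(x,y)$. This can only increase the Hellinger distance. Let $\varrho=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$, and let $\bar\varrho_e$ be its mean under $\pi_e$ given $(x,y)$. We claim that
$$|\varrho|\le\frac12,\qquad\mathbb E[\varrho^4\mid x,y]\le\frac{4a^2}{d^2},\qquad\mathbb E_{x,y}(\bar\varrho_1-\bar\varrho_0)^2\le\frac1{da^3}.\tag{15}$$

Suppose $i,j$ lie in the same half. Given $q$, the entry $(R\Delta R)_{ij}$ is independent of $(x,y)$. It is a sum of $qd$ draws without replacement from $d$ numbers $\pm1/d$ with total zero. Thus $\bar\varrho_0=\bar\varrho_1=0$, and $\varrho=0$ when $q=1$. For $q\le2u$ we have $|\varrho|\le aq\le1/2$, and Hoeffding's comparison gives $\mathbb E\varrho^4\le3a^4q^2/d^2\le a^2/d^2$.

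Suppose $i,j$ lie in opposite halves. Then (14) gives $\varrho^2\le2a/d\le1/4$. Write
$$b_q=q^{x+y}(1-q)^{2-x-y},\qquad\Gamma_e=\mathbb E_{\pi_e}\big[1_{\{\text{marks}=(x,y)\}}\Sigma_{ij}\big]/R_{ij}.$$
The cubic $b_q\,(1+a(x+y-q))$ has leading coefficient $-a(-1)^{x+y}$. Hence
$$\Gamma_1-\Gamma_0=-wa\gamma\big[b_u\,(x+y-u)+(-1)^{x+y}u(1-u)^2\big].$$
The bracket is zero for $(x,y)=(0,0),(0,1),(1,0)$, and it equals $u$ for $(1,1)$. So the mean correlations differ only when both coordinates are marked, and there $|\Gamma_1-\Gamma_0|\le1/a$. The component $q=1$ ensures $\mathbb P(x=y=1)\ge1/a$. Therefore
$$\mathbb E_{x,y}(\bar\varrho_1-\bar\varrho_0)^2\le\frac1{d\,a^2(1+a)^2\,\mathbb P(x=y=1)}\le\frac1{da^3},$$
which completes (15).

*Part (c).* Given $(x,y)$, standardize the two coordinates. By Mehler's formula, Jensen's inequality and (15), their density under $\pi_e$ relative to the standard normal law is
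$$p_e=1+\bar\varrho_ez_1z_2+\xi_e,\qquad\|\xi_e\|_{L^2}^2+\bar\varrho_e^4\le Ca^2/d^2.$$
Under the standard normal law, Markov's inequality gives
$$\mathbb P(p_0<1/2)\le9\cdot4^4\,\bar\varrho_0^4+16\|\xi_0\|_{L^2}^2\le Ca^2/d^2.$$
Pointwise, $(\sqrt{p_0}-\sqrt{p_1})^2\le2(p_0-p_1)^2+1_{\{p_0<1/2\}}$. The conditional squared Hellinger distance is thus at most $C(\bar\varrho_1-\bar\varrho_0)^2+Ca^2/d^2$. Averaging over the common law of $(x,y)$, and using (15) and $a^2/d^2=1/(da^3)$, proves (c). ∎
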